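# Critical OledFL: Gaussian Variational Inference in Decentralized Federated Learning via Opposite Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opposite lookahead restarts each client of Decentralized Federated Learning (DFL) on the far side of its neighbors' average. The resulting method, OledFL, has been reported to beat even centralized training with an extrapolation coefficient $\beta$ close to one. However, its theory covers only $\beta<0.075$. In this paper, we determine what OledFL computes near the critical value $\beta=1$ when clients communicate in small random groups. Under Gaussian gradient noise, the client models approximate independent samples from one Gaussian law. For isotropic noise, this law follows the Bures–Wasserstein gradient flow of variational inference. The error bound is non-asymptotic and dimension-free, and it holds for heterogeneous non-convex losses. For a fixed number of clients and general noise, we show that OledFL is stochastic gradient descent on a loss smoothed by the clients' own covariance, up to an error that vanishes with the step size. This yields an excess risk bound that does not depend on the smoothness of the empirical loss. On a classification problem with $N$ samples, OledFL reaches excess risk $O(N^{-1/2})$ in polynomially many rounds, while every method built from stable gradient steps and model averaging keeps excess risk at least $1/16$.

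## I. Introduction

Federated learning trains a shared model on data held by many clients [2]. Decentralized Federated Learning (DFL) removes the server, and clients average their models with neighbors instead [3]. Li et al. [1] add one line to this scheme. A client whose last local model is $z_i$ and whose neighborhood average is $x_i$ starts the next round from $x_i+\beta(x_i-z_i)$. They call the step opposite lookahead and the algorithm OledFL.

However, the reason for its success is not understood. The convergence theorem of [1] requires $\beta\le\sqrt5/30$, whereas its best CIFAR-10 results use $\beta=0.99$ on a random topology. The proposed explanation is that opposite lookahead brings the clients closer together. Yet at $\beta=1$ the communication step of a random topology does not shrink their disagreement at all.

In this work, we show that the critical step changes the *shape* of the disagreement. If each client averages $n$ models uniformly, its effective weights at $\beta=1$ are
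$$
w=\Big(\tfrac2n-1,\tfrac2n,\dots,\tfrac2n\Big),\qquad \sum_l w_l=\sum_l w_l^2=1 .\tag{1}
$$
Such a combination of independent samples preserves the mean and covariance, and for $n\ge3$ it shrinks every higher cumulant. Communication therefore keeps the population of models Gaussian, while local training moves its mean and covariance. Nonnegative weights cannot do this, since they satisfy (1) only if one of them equals one.

Our contributions are as follows.

- We prove that near-critical OledFL performs full-covariance Gaussian variational inference, although no client stores a covariance or computes a Hessian (Theorem 1).
- For a fixed number of clients and general gradient noise, we identify the objective that OledFL descends, with polynomial error bounds (Theorem 2). For isotropic Gaussian noise, we also obtain its equilibrium law (Corollary 1).
- We bound the excess risk through the smoothness of the population risk (Theorem 3). We then separate OledFL from all averaging methods, centralized or decentralized (Theorem 4).

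## II. Related Work

We review three lines of work. Table I compares the closest results.

**TABLE I. Descriptions of decentralized and local training.**

| Work | Loss | What is described |
|---|---|---|
| Li et al. [1] | non-convex | upper bounds for small $\beta$ |
| Zhu et al. [5] | non-convex | the mean, up to terms cubic in the disagreement |
| Gu et al. [6] | near a manifold of minimizers | slow drift of the mean |
| Wang and Johansson [7] | linearized, frozen Hessian | variance of the disagreement |
| Versini et al. [8] | strongly convex | bias and variance to first order |
| This paper | non-convex, heterogeneous | joint law of all models for $\beta\approx1$ |

**Decentralized Federated Learning.** Opposite lookahead is the decentralized form of the relaxed initialization of Sun, Shen and Tao [4]. Several works argue that disagreement regularizes training [5]–[7]. The closest is Zhu et al. [5]. They Taylor-expand decentralized SGD around consensus, obtain a Gaussian-smoothed gradient, and suggest a variational interpretation. Their Gaussian enters by matching two moments, and they do not show that the covariance solves a variational problem. We prove both Gaussianity and the variational equation for OledFL, without expanding around consensus.

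**Gaussian Variational Inference.** Our limiting equations, with $\gamma=0$, are those of Särkkä [9], which Lambert et al. [10] identified as a Bures–Wasserstein gradient flow. Existing particle and federated methods build a variational approximation into the update rule [11], [12]. Gaussianization by random orthogonal collisions goes back to Kac [13], and mean-preserving random rotations are used in ensemble Kalman filters [14]. Our mixing lemma combines the spectral gap theorem of Benoist and de Saxcé [15] with an adaptation of Oliveira's contraction argument [16].

**Generalization Guarantees.** Non-convex stability bounds for DFL grow with the training time at a rate set by the smoothness of the sample losses [1], [17]. Jin et al. [18] show that *explicit* random smoothing avoids spurious minima of an empirical risk that is uniformly close to the population risk. We use their closeness condition and show that opposite lookahead supplies smoothing by itself.

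## III. Methodology

We first fix notation and state the problem. We then rewrite OledFL in the coordinates used by all our proofs.

### A. Notations

There are $m$ clients, $K$ local steps of size $\eta$, and $T$ rounds. Put $h=\eta K$ and $\Theta=hT$. Models are the rows of matrices in $\mathbb R^{m\times d}$, and $|\cdot|$ is the Euclidean norm of a vector. For matrices we use
$$
\langle X,Y\rangle=\tfrac1m\operatorname{tr}X^\top Y,\qquad \|X\|^2=\langle X,X\rangle,\qquad \|X\|_2^2=\mathbb E\|X\|^2 .
$$
Gradients of functions of $X$ refer to this inner product. Let $J=\mathbf 1\mathbf 1^\top/m$. The rows of $X$ have mean $\mu(X)=X^\top\mathbf 1/m$ and covariance $\Gamma(X)=X^\top(I-J)X/m$. Positive constants $c,C$ depend only on the group size $n$ defined below.

### B. Problem Setup

Client $i$ has empirical risk $f_i$. Let $f=\frac1m\sum_if_i$, and let $F$ be the population risk. The matrix $\nabla\mathbf f(X)$ has rows $\nabla f_i(x_i)$, and $g_0=\|\nabla\mathbf f(0)\|$. The excess risk of $x$ is $F(x)-\min F$.

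### C. OledFL Algorithm

Let $X_t$ hold the starting points of round $t$, with $X_0$ deterministic. OledFL with local SGD [1] is
$$
\begin{aligned}
X_{t,0}&=X_t,\qquad X_{t,k+1}=X_{t,k}-\eta\big(\nabla\mathbf f(X_{t,k})+\xi_{t,k}\big),\\
X_{t+1}&=\big((1+\beta)W_{t+1}-\beta I\big)X_{t,K}.
\end{aligned}\tag{2}
$$
Its output is $\bar x^T=\mu(X_T)$. The case $\beta=0$ is DFedAvg [3].

**Definition 1 (Random groups).** Let $n\ge3$ divide $m$, with $m\ge2n$. In each round, independently of the past, the clients are split uniformly at random into groups of size $n$. The matrix $W_t$ averages within each group.

Each $W_t$ is an orthogonal projection, so $R_t=2W_t-I$ is orthogonal and fixes $\mathbf 1$. Define the *rotating frame*
$$
Q_t=R_t\cdots R_1,\qquad Q_0=I,\qquad Z_t=Q_t^\top X_t .
$$
The matrices $Z_t$ and $X_t$ have the same mean and covariance. By symmetry, $\mathbb E[I-W_t]=p(I-J)$ with $p=\frac{m(n-1)}{n(m-1)}$. We set
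$$
\gamma=\frac{p(1-\beta)}h,\qquad \Xi_t=\sum_{k<K}\xi_{t,k}.
$$

**Discussion of the critical coefficient.** For fixed $X$,
$$
\mathbb E\big\|(I-J)\big((1+\beta)W_t-\beta I\big)X\big\|^2=(1-p+p\beta^2)\,\|(I-J)X\|^2.\tag{3}
$$
Communication thus contracts disagreement for $0\le\beta<1$ and expands it for $\beta>1$. We study the window $1-\beta=O(h)$.

**Discussion of the topology.** With a single group, as under a server, the products $Q_t$ take only two values. With groups of size two, they are permutations. Neither case produces Gaussianization.

## IV. Theoretical Analysis

We state the assumptions, identify what OledFL optimizes, and then derive consequences for generalization. All proofs are in the Appendix.

### A. Definition and Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is twice continuously differentiable, and $\|\nabla^2f_i\|_{\rm op}\le L$.

**Assumption 2 (Bounded variance).** Given the past, $\xi_{t,k}$ has mean zero and $\mathbb E\|\xi_{t,k}\|^2\le\sigma^2$.

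**Assumption 3 (Gaussian noise).** The rows of all $\xi_{t,k}$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of the topologies. In this case $\sigma^2=\operatorname{tr}\Sigma$.

Assumptions 1 and 2 hold throughout. Only Theorem 1 and Corollary 1 use Assumption 3. We write
$$
\bar L=L+\frac{1-\beta}h,\qquad \varsigma=\sqrt\eta\,\sigma,
$$
and always take $\beta\le1$ and $h\bar L\le1$.

**Definition 2 (Self-smoothed loss).** Let $q$ be uniform on $\mathbb S=\{q\in\mathbb R^m:\mathbf 1^\top q=|q|=1\}$. For a loss $\phi$, put $U_\phi(Z)=\mathbb E\,\phi(Z^\top q)$.

Since $\mathbb Eq=\mathbf 1/m$ and $\mathbb Eqq^\top=I/m$, the point $Z^\top q$ has mean $\mu(Z)$ and covariance $\Gamma(Z)$. Its law is elliptical and depends only on these two quantities. We call it $\pi_m(\mu,\Gamma)$. Also $\mathbb E|\Delta^\top q|^2=\|\Delta\|^2$ for every matrix $\Delta$, so $U_\phi$ inherits the smoothness and strong convexity constants of $\phi$.

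### B. Optimization Analysis

Consider the system
$$
\dot\mu_\theta=-b_\theta,\qquad
\dot\Gamma_\theta=-(H_\theta+\gamma I)\Gamma_\theta-\Gamma_\theta(H_\theta+\gamma I)+\eta\Sigma ,\tag{4}
$$
where $b_\theta$ and $H_\theta$ are the means of $\nabla f$ and $\nabla^2f$ under $\mathcal N(\mu_\theta,\Gamma_\theta)$.

**Theorem 1.** *Let Assumption 3 hold, and let all clients start at one point, taken as the origin. Let $(\mu_\theta,\Gamma_\theta)$ solve (4) from $(0,0)$. Then OledFL can be coupled with independent $y_1,\dots,y_m\sim\mathcal N(\mu_\Theta,\Gamma_\Theta)$ so that the rows $x_i$ of $X_T$ satisfy*
$$
\Big(\frac1m\sum_{i=1}^m\mathbb E|x_i-y_i|^2\Big)^{1/2}
\le Ce^{C\bar L\Theta}\Big(\sqrt{h\bar L}+m^{-1/4}\Big)\rho,
\qquad \rho=\frac{g_0}{\bar L}+\frac{\varsigma}{\sqrt{\bar L}} .
$$

**Remark 1 (Variational inference).** Let $\eta\Sigma=2\tau I$ with $\tau>0$, and define
$$
\mathcal F(\mu,\Gamma)=\mathbb E_{\mathcal N(\mu,\Gamma)}f+\frac\gamma2\operatorname{tr}\Gamma-\frac\tau2\log\det\Gamma .
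$$
With $A=H+\gamma I-\tau\Gamma^{-1}$, the second equation in (4) is $\dot\Gamma=-A\Gamma-\Gamma A$. Therefore
$$
\frac{d\mathcal F}{d\theta}=-|b|^2-\operatorname{tr}(A\Gamma A).
$$
At $\beta=1$, if $e^{-f/\tau}$ is integrable, $\mathcal F/\tau$ is the KL divergence from $\mathcal N(\mu,\Gamma)$ to the Gibbs posterior, up to an additive constant. System (4) is its Bures–Wasserstein gradient flow [10]. Taking $\beta$ slightly below one adds a penalty on the variance.

**Remark 2 (Flatness and PAC-Bayes).** For quadratic $f$ with Hessian $H\succ0$, minimizing $\mathcal F$ over $\Gamma$ leaves $f(\mu)+\frac\tau2\log\det(H+\gamma I)$ plus a constant. The objective thus charges for sharpness.

If $f$ is a bounded empirical loss $\hat\ell$ plus weight decay $\frac\lambda2|x|^2$, and $\beta=1$, then up to a constant
$$
\mathcal F=\mathbb E_{\mathcal N(\mu,\Gamma)}\hat\ell+\tau\,\mathrm{KL}\big(\mathcal N(\mu,\Gamma)\,\|\,\mathcal N(0,\tfrac\tau\lambda I)\big).
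$$
This is the posterior-dependent part of Catoni's PAC-Bayes bound [19]. The limiting dynamics descend that bound.

**Remark 3 (Scope).** The bound has no explicit dependence on $d$, and the step size need not depend on $m$. The term $\varsigma/\sqrt{\bar L}$ is the order of the population's radius at time $1/\bar L$. The Hessian may vary by order $L$ over that radius.

The Gaussian limit also holds if each client draws its own $n-1$ neighbors independently, provided $m\to\infty$ first. To see this, trace a uniformly chosen client back through $T$ rounds. Under either topology, all newly encountered neighbors are distinct except with probability $O(n^{2T}/m)$, and their labels are then uniform. The two laws of that client's model agree up to this error in total variation.

The next theorem removes the Gaussian noise assumption and the term $m^{-1/4}$. Its error is polynomial in $L$, $\Theta$, $m$ and the size of the iterates, which we measure by
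$$
M=g_0+\bar L\max_{t\le T,\,k\le K}\|X_{t,k}\|_2 .
$$

**Theorem 2.** *Let $n\ne4$ and $\delta=hm^3\log\frac m{h\bar L}$. For every $X_0$ and every dimension $d$,*
$$
Z_t=X_0-h\sum_{j<t}\big(\nabla U_f(Z_j)+\gamma(I-J)Z_j\big)-\eta\sum_{j<t}Q_j^\top\Xi_j+E_t,
$$
*where*
$$
\Big(\mathbb E\max_{t\le T}\|E_t\|^2\Big)^{1/2}\le C\Big(M\sqrt{\delta\Theta}+\bar L\Theta\big(\delta M+\sqrt\delta\,\varsigma\big)\Big).
$$

**Remark 4.** The terms $Q_j^\top\Xi_j$ are martingale differences. Up to $E_t$, OledFL is therefore SGD on $U_f+\frac\gamma2\operatorname{tr}\Gamma$. It trains the center and the covariance of the smoothing law together. The exclusion of $n=4$ reflects a real exception: for $n=4$ and $m=8$, the $R_t$ act on $\mathbf 1^\perp$ as reflections in roots of $E_7$, up to sign, and generate a finite group.

**Corollary 1.** *Let $n\ne4$ and $m>d$, and let Assumption 3 hold with $\eta\Sigma=2\tau I$. Keep $\tau>0$ and $\gamma$ fixed, and suppose $f(x)\ge a|x|^2-a'$ for some $a>0$ and $a'$. As $h\to0$ and then $\Theta\to\infty$, the pair $(\mu(X_T),\Gamma(X_T))$ converges in law to the density proportional to $e^{-m\mathcal F_m/\tau}$, where*
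$$
\mathcal F_m(\mu,\Gamma)=\mathbb E_{\pi_m(\mu,\Gamma)}f+\frac\gamma2\operatorname{tr}\Gamma-\frac\tau2\cdot\frac{m-d-2}m\log\det\Gamma .
$$

### C. Generalization Analysis

An empirical risk can be close to the population risk in value while their gradients differ greatly. For critical OledFL, closeness in value suffices as long as the clients are spread out. In this subsection, unlike in [1], the clients start from different points.

**Theorem 3.** *Let $\beta=1$, $n\ne4$ and $m\ge d+4$. Let $F$ be $\Lambda$-smooth with $\Lambda\le L$. Suppose that for all $x$ and $i$,*
$$
|f(x)-F(x)|\le\nu,\qquad |\nabla f_i(x)|\le G+\Lambda|x|,\qquad \Gamma(X_0)\succeq r^2I,
$$
*and that $\varepsilon=8\sqrt d\,\nu/(\Lambda r^2)$ lies in $(0,1)$. Set $\Theta=\frac1{2\Lambda}\log\frac1\varepsilon$ and $\eta=\Theta/(KT)$. There is a $T_0$, polynomial in $m$, $L/\Lambda$, $1/\varepsilon$, $\|X_0\|/r$ and $(G+\sigma)/(\Lambda r)$, such that for $T\ge T_0$ the following hold with probability at least $0.99$.*

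*(i) Let $Y^F$ solve the data-independent flow $\dot Y^F=-\nabla U_F(Y^F)$ from $X_0$. Then*
$$
\max_{t\le T}\|Z_t-Y^F_{ht}\|\le r\sqrt\varepsilon\,\log(e/\varepsilon).
$$

*(ii) If $F$ is $\alpha$-strongly convex with minimizer $x^\star$, and $D=\|X_0-\mathbf 1x^{\star\top}\|$, then*
$$
F(\bar x^T)-F(x^\star)\le2\Lambda D^2\varepsilon^{\alpha/\Lambda}.
$$

**Remark 5.** The empirical smoothness $L$ affects only the number of rounds, and $f$ may have arbitrarily many local minima. Part (i) needs no convexity. Neither part needs gradient noise.

To compare with existing methods, we use a threshold classifier with noisy labels. Let $a$ be uniform on $[-1,1]$, and let $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid a]=a$. Split $N$ independent samples equally among the clients. Start from the zero-one loss with a penalty outside the data range,
$$
\ell_0(x;a,y)=\mathbb 1\{y(a-x)<0\}+\tfrac14(x^2-1)_+ .
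$$
Obtain the training loss $\ell$ by convolving $\ell_0$ in $x$ with a fixed smooth even probability density, rescaled to have support $[-\frac1{100N},\frac1{100N}]$. Every sample loss is $L$-smooth with $L=O(N^2)$. Start $\lfloor m/2\rfloor$ clients at $-\frac34$ and the others at $-\frac12$.

An *averaging method* produces models by two operations, in any order and possibly adaptively:

- a minibatch gradient step of size at most $1/L$, on samples from any clients;
- a convex combination of earlier models.

**Theorem 4.** *Let $n\ne4$, and let $N$ exceed an absolute constant. On this problem, with probability at least $0.97$, both statements hold.*

*(i) Every model that any averaging method ever produces has excess risk at least $1/16$.*

*(ii) OledFL with $\beta=1$, any $K$, any minibatch size and a suitable $\eta\le1/L$ has excess risk at most $C/\sqrt N$ after $\operatorname{poly}(N)$ rounds.*

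**Remark 6.** Part (i) covers centralized SGD, FedAvg, and DFedAvg on every sequence of topologies. Decentralized training with opposite lookahead can thus be strictly better than these centralized baselines, even with IID clients. The lower bound does not cover momentum, larger steps or explicit perturbations.

## V. Comparison with Reported Experiments

We ran no new experiments. Four observations in [1] are consistent with the theory.

- On CIFAR-10 with a random topology, accuracy improves up to $\beta=0.99$ and training diverges for $\beta>1$. Equation (3) places the threshold at one.
- The gain persists with IID data, from $79.97\%$ to $84.10\%$. Our mechanism needs no heterogeneity.
- OledFL-SGD does better on the random topology than on the complete graph, $82.20\%$ against $81.52\%$. The complete graph cannot Gaussianize.
- The minima found are flatter, as Remark 2 suggests.

This agreement is qualitative. Those experiments use large steps and random neighbors in place of groups, so our bounds do not apply to them numerically.

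## VI. Conclusion

We have shown that critical opposite lookahead on random groups turns a network of SGD clients into a particle method for Gaussian variational inference. With finitely many clients, it descends a loss smoothed by their own covariance. This gives a generalization guarantee that averaging methods cannot match. It remains open to obtain polynomial bounds for general random graphs, and to extend Theorem 3 to models with more parameters than there are clients.

## Appendix

Part A proves the optimization results, and Part B proves the generalization results.

### A. Proofs for the Optimization Analysis

#### 1) Important Lemmas

Define $\mathcal G_t(Z)=Q_t^\top\nabla\mathbf f(Q_tZ)+\gamma(I-J)Z$. This map is $\bar L$-Lipschitz.

**Lemma 1 (One round).**

*(a) We have $Z_{t+1}=Z_t-h\mathcal G_t(Z_t)-\eta Q_t^\top\Xi_t+e_t$, where*
$$
\Big(\mathbb E\max_{t\le T}\Big\|\sum_{j<t}e_j\Big\|^2\Big)^{1/2}\le\bar L\Theta(hM+\sqrt h\,\varsigma)+2M\sqrt{h\Theta}.
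$$

*(b) For $u\le t\le T$, we have $\|Z_t-Z_{t-u}\|_2\le uhM+\sqrt{uh}\,\varsigma$.*

*(c) If $\|\nabla\mathbf f(X)\|\le G+\Lambda\|X\|$ for all $X$, and $h\Lambda\le1$, then for $t\le T$,*
$$
\|X_{t,k}\|_2\le Ce^{3\Lambda\Theta/2}\big(\|X_0\|+G/\Lambda+\varsigma/\sqrt\Lambda\big).
$$

*Proof.* Since $R_t(I-W_t)=-(I-W_t)$, the mixing matrix equals $R_t\big(I-(1-\beta)(I-W_t)\big)$. Hence
$$
Z_{t+1}=Z_t-\eta\sum_{k<K}Q_t^\top\nabla\mathbf f(X_{t,k})-(1-\beta)Q_t^\top(I-W_{t+1})X_{t,K}-\eta Q_t^\top\Xi_t .
$$
The two middle terms together have $L^2$ norm at most $hM$. The last term is a martingale difference with $L^2$ norm at most $\sqrt h\,\varsigma$. This proves (b). In the same way, $\|X_{t,k}-X_t\|_2\le hM+\sqrt h\,\varsigma$.

For (a), write $e_t=e_t'+e_t''$ with
$$
\begin{aligned}
e_t'&=-\eta\sum_{k<K}Q_t^\top\big(\nabla\mathbf f(X_{t,k})-\nabla\mathbf f(X_t)\big)-h\gamma(I-J)Q_t^\top(X_{t,K}-X_t),\\
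e_t''&=-(1-\beta)Q_t^\top\big(I-W_{t+1}-p(I-J)\big)X_{t,K}.
\end{aligned}
$$
Then $\|e'_t\|_2\le h\bar L(hM+\sqrt h\,\varsigma)$. The $e''_t$ are martingale differences with $\|e_t''\|_2\le hM$. Doob's inequality gives (a).

For (c), mixing has eigenvalues $1$ and $-\beta$, so it does not increase norms. By Young's inequality, a local step satisfies
$$
\|X_{t,k+1}\|_2^2\le(1+\eta\Lambda)^3\|X_{t,k}\|_2^2+2\eta G^2/\Lambda+\eta\varsigma^2 .
$$
Unrolling this recursion proves (c). ∎

**Lemma 2 (Delocalization).** *If $q\in\mathbb S$ and $q^u=R_u\cdots R_1q$, then $\mathbb E\sum_j(q^u_j)^4\le e^{-cu}+C/m$.*

*Proof.* Let $j_1,\dots,j_n$ be uniformly random distinct indices, and take $w$ from (1). Then
$$
\mathbb E\sum_j(R_1q)_j^4=m\,\mathbb E\Big(\sum_lw_lq_{j_l}\Big)^4 .
$$
The pure fourth powers contribute $\kappa\sum_jq_j^4$, where $\kappa=\sum_lw_l^4$. We have $\kappa<1$ because $\sum_l w_l^2=1$ and each $|w_l|<1$.

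Every other monomial involves at least two distinct indices. Its expectation is a sum over distinct indices, divided by at least $m(m-1)$. By inclusion–exclusion, that sum is a fixed polynomial in the power sums $\sum_jq_j^k$, $1\le k\le4$. All of these lie in $[-1,1]$. The other monomials therefore contribute at most $C/m$ in total. Since $R_1q\in\mathbb S$, we can iterate. ∎

The next lemma uses three published facts.

- **(F1)** [15, Theorem 1.2]. Take a symmetric probability measure on a connected compact simple Lie group. Suppose its support generates a dense subgroup and has algebraic adjoint matrices in a fixed basis. Then its averaging operator has norm below one on mean-zero $L^2$ functions. By Peter–Weyl, the same bound holds in every unitary representation without invariant vectors.
- **(F2)** [20, Proposition 3.12]. If $\mathcal V$ is the zero-sum subspace of $\mathbb R^k$, then $\mathfrak{so}(\mathcal V)\cong\bigwedge^2\mathcal V$ is irreducible under coordinate permutations.
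- **(F3)** [21]. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$.

**Lemma 3 (Equidistribution).** *Let $n\ne4$. For every $1$-Lipschitz $\varphi:\mathbb S\to\mathbb R$ and every $q\in\mathbb S$,*
$$
\Big|\mathbb E\varphi(R_u\cdots R_1q)-\int\varphi\Big|\le6e^{-cu/m^3},
$$
*where the integral is over the uniform law on $\mathbb S$.*

*Proof.* In this proof, norms of functions are in $L^2(\mathbb S)$. For a set $\mathcal I$ of $2n$ clients, let $\mathcal V_{\mathcal I}$ be the space of zero-sum vectors supported on $\mathcal I$. Let $\Pi_{\mathcal I}$ average a function over $SO(\mathcal V_{\mathcal I})$. This is an orthogonal projection.

*Step 1: a gap on $2n$ clients.* A split of $\mathcal I$ into two groups corresponds to a unit vector $v\in\mathcal V_{\mathcal I}$ with entries $\pm(2n)^{-1/2}$ on $\mathcal I$. The associated $R$ acts on $\mathcal V_{\mathcal I}$ as $2vv^\top-I$.

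Take two partitions that agree outside $\mathcal I$ and split $\mathcal I$ by independent uniform $v,v'$. Then $g=R'R$ lies in $SO(\mathcal V_{\mathcal I})$. It rotates $\operatorname{span}(v,v')$ by the angle $2\arccos(v^\top v')$. Its law is symmetric, and its entries are rational.

When the splits differ by one exchange, $v^\top v'=1-2/n$. By (F3), the angle is then an irrational multiple of $\pi$. The closed group generated by the possible $g$ therefore has a nonzero Lie algebra. This algebra is invariant under permutations of $\mathcal I$, so by (F2) it is all of $\mathfrak{so}(\mathcal V_{\mathcal I})$. The group $SO(2n-1)$ is simple, and (F1) gives
$$
\tfrac12\mathbb E\|\varphi-\varphi\circ g\|^2\ge c\,\|\varphi-\Pi_{\mathcal I}\varphi\|^2.\tag{5}
$$

*Step 2: from $2n$ clients to all clients.* Let $\mathcal K=\mathbb E\,\Pi_{\mathcal I}$ for uniform $\mathcal I$. For $\Omega\in\mathfrak{so}(\mathbf 1^\perp)$ and smooth $\varphi$, define
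$$
\partial_\Omega\varphi(q)=\tfrac d{d\theta}\varphi(e^{\theta\Omega}q)\big|_{\theta=0},\qquad
[\varphi]=\sup_{q,\ \|\Omega\|_F=1}|\partial_\Omega\varphi(q)| .
$$
Rotations preserve this seminorm, so $[\Pi_{\mathcal I}\varphi]\le[\varphi]$. Also, $\partial_\Omega\Pi_{\mathcal I}\varphi=0$ for $\Omega\in\mathfrak{so}(\mathcal V_{\mathcal I})$.

Let $P_{\mathcal I}$ be the orthogonal projection onto that subalgebra. The symmetric operator $\mathbb EP_{\mathcal I}$ commutes with permutations, so by (F2) it is a scalar $\chi$. Taking traces gives $\chi=\binom{2n-1}2/\binom{m-1}2\ge m^{-2}$. Hence, for $\|\Omega\|_F=1$,
$$
|\partial_\Omega\mathcal K\varphi|\le[\varphi]\,\mathbb E\|\Omega-P_{\mathcal I}\Omega\|_F\le[\varphi]\sqrt{1-\chi}.
$$
For smooth mean-zero $\varphi$, this gives $\|\mathcal K^j\varphi\|=O((1-\chi)^{j/2})$. Such functions are dense among mean-zero functions, and $\mathcal K$ is self-adjoint. By the spectral theorem, its norm on mean-zero functions is at most $\sqrt{1-\chi}$. For mean-zero $\varphi$, we conclude that
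$$
\mathbb E\|\varphi-\Pi_{\mathcal I}\varphi\|^2\ge\|\varphi\|^2/(2m^2).\tag{6}
$$

*Step 3: a gap for one round.* Put $\mathcal T\varphi=\mathbb E[\varphi\circ R]$. Generate the random partition by choosing $\mathcal I$, then a partition of its complement, then a split of $\mathcal I$. Total variance is at least the expected variance conditional on the first two choices. For mean-zero $\varphi$, (5) and (6) therefore give
$$
\|\varphi\|^2-\|\mathcal T\varphi\|^2=\mathbb E\|\varphi\circ R-\mathcal T\varphi\|^2\ge\tfrac12\mathbb E\|\varphi\circ R-\varphi\circ R'\|^2\ge\frac c{m^2}\|\varphi\|^2 .
$$

*Step 4: a pointwise bound.* For $1$-Lipschitz $\varphi$, the function $\psi=\mathcal T^u\varphi-\int\varphi$ is $1$-Lipschitz, and $\|\psi\|\le2e^{-cu/m^2}$. Let $a=|\psi(q)|\le2$. Then $|\psi|\ge a/2$ on the cap of radius $a/2$ around $q$. By the volumetric covering bound, this cap has measure at least $(a/6)^{m-1}$. Thus $(a/6)^{m+1}\le e^{-2cu/m^2}$, which proves the lemma. ∎

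#### 2) Proof of Theorem 1

A global solution of (4) exists. Indeed, evaluate $b$ and $H$ at the positive part of $\Gamma$. The resulting field is continuous with linear growth, so Peano's theorem applies. Variation of constants then shows $\Gamma_\theta\succeq0$.

Rescale the losses, noise and step size so that $\bar L=1$. This leaves the iterates and $\rho$ unchanged. Write $\lesssim$ for inequality up to a factor $Ce^{C\Theta}$. Lemma 1(c) gives $M\lesssim\rho$.

*The coupling.* Let $B$ be a standard $m\times d$ Brownian motion, independent of the topologies. Realize the noise as
$$
-\eta\,\xi_{t,k}=Q_t\big(B_{ht+\eta(k+1)}-B_{ht+\eta k}\big)(\eta\Sigma)^{1/2}.
$$
Since $Q_t$ is orthogonal, this satisfies Assumption 3.

For a $d$-dimensional Brownian motion $\omega$, let $y_\theta(\omega)$ solve
$$
dy=-\big(b_\theta+(H_\theta+\gamma I)(y-\mu_\theta)\big)d\theta+(\eta\Sigma)^{1/2}d\omega,\qquad y_0=0 .
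$$
Then $y_\theta-\mu_\theta$ is linear in $\omega$, and $y_\theta\sim\mathcal N(\mu_\theta,\Gamma_\theta)$. Let row $i$ of $Y_\theta$ be $y_\theta$ applied to row $i$ of $B$. Since $Q_t\mathbf 1=\mathbf 1$, row $i$ of $Q_tY_\theta$ is $y_\theta$ applied to row $i$ of $Q_tB$. The rows of $Q_TY_\Theta$ are therefore independent with the required law. It suffices to bound $\|Z_T-Y_\Theta\|_2$.

Let $t(\theta)=\lfloor\theta/h\rfloor$, and define
$$
r_{\theta,i}(x)=\nabla f_i(x)-b_\theta-H_\theta(x-\mu_\theta),\qquad
V_\theta=Q_{t(\theta)}^\top\mathbf r_\theta(Q_{t(\theta)}Y_\theta),
$$
where $\mathbf r_\theta$ applies $r_{\theta,i}$ to row $i$. Then
$$
dY_\theta=\Big(-\mathcal G_{t(\theta)}(Y_\theta)+V_\theta-\gamma(JY_\theta-\mathbf 1\mu_\theta^\top)\Big)d\theta+dB_\theta\,(\eta\Sigma)^{1/2}.\tag{7}
$$
Since $|b_\theta|\le g_0+\|Y_\theta\|_2$, Gronwall's inequality gives $\|Y_\theta\|_2\lesssim\rho$. Consequently,
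$$
\begin{gathered}
\|Y_\theta-Y_{ht(\theta)}\|_2\lesssim\sqrt h\,\rho,\qquad
\|JY_\theta-\mathbf 1\mu_\theta^\top\|_2\lesssim\rho/\sqrt m,\\
\frac1m\sum_i\mathbb E|r_{\theta,i}(y_\theta)|^2\lesssim\rho^2 .
\end{gathered}\tag{8}
$$

*The residual decorrelates.* Fix $\theta'\le\theta$. Put $u=t(\theta)-t(\theta')$ and $P=Q_{t(\theta)}Q_{t(\theta')}^\top$. Given the topologies, row $i$ of $Q_{t(\theta)}B$ and row $j$ of $Q_{t(\theta')}B$ are Brownian motions with correlation $P_{ij}$.

Let $r^{(k)}_{\theta,i}$ be the component of $r_{\theta,i}(y_\theta(\omega))$ in the $k$-th Wiener chaos. By Mehler's formula [22], correlation $P_{ij}$ multiplies the inner product of the $k$-th components by $P_{ij}^k$, and different components remain orthogonal. Thus
$$
\mathbb E\langle V_\theta,V_{\theta'}\rangle=\sum_{k\ge0}\frac1m\sum_{i,j}A^{(k)}_{ij}\;\mathbb E\big[r_{\theta,i}^{(k)\top}r_{\theta',j}^{(k)}\big],\qquad A^{(k)}_{ij}=\mathbb E\big[P_{ij}^{k+1}\big].
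$$
By symmetry, each $A^{(k)}$ is a linear combination of $I$ and $J$. Let $\lambda_u^2=\mathbb E\sum_jP_{1j}^4$. Lemma 2 gives $\lambda_u\le e^{-cu}+Cm^{-1/2}$.

For $k\ge2$, the rows of $P$ have unit length, so Cauchy–Schwarz gives
$$
\|A^{(k)}\|_{\rm op}\le\mathbb E\sum_j|P_{1j}|^3\le\lambda_u .
$$

For $k=0$ and $k=1$, we have $\sum_ir^{(k)}_{\theta,i}=0$. The case $k=0$ is the definition of $b_\theta$. The case $k=1$ follows from the definition of $H_\theta$ and Gaussian integration by parts. On zero-sum vectors:

- $A^{(0)}$ acts as $(1-2p)^u$, and $|1-2p|\le1-1/n$ because $m\ge2n$;
- $A^{(1)}$ acts as $\mathbb EP_{11}^2-\mathbb EP_{12}^2$, whose absolute value is at most $\lambda_u$.

Summing over $k$ by Cauchy–Schwarz and using (8), we obtain
$$
|\mathbb E\langle V_\theta,V_{\theta'}\rangle|\lesssim(e^{-cu}+m^{-1/2})\rho^2 .
$$
Integrating over both times gives, for every $t\le T$,
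$$
\Big\|\int_0^{ht}V_\theta\,d\theta\Big\|_2\lesssim(\sqrt h+m^{-1/4})\rho.\tag{9}
$$

*Conclusion.* Subtract the integral of (7) from the summed recursion of Lemma 1(a). The noise terms cancel. By Lemma 1(a), (8) and (9),
$$
\|Z_t-Y_{ht}\|_2\le h\sum_{j<t}\|Z_j-Y_{hj}\|_2+Ce^{C\Theta}(\sqrt h+m^{-1/4})\rho .
$$
The discrete Gronwall inequality completes the proof. ∎

#### 3) Proof of Theorem 2

Put $\mathcal D(Q,Z)=Q^\top\nabla\mathbf f(QZ)-\nabla U_f(Z)$. This map is $2L$-Lipschitz in $Z$, and $\|\mathcal D(Q,Z)\|\le2(g_0+L\|Z\|)$. By Lemma 1(a),
$$
E_t=\sum_{j<t}e_j-h\sum_{j<t}\mathcal D(Q_j,Z_j).
$$
The first sum already satisfies the claimed bound, since $h\le\delta$.

Choose an integer $u\le C\delta/h$ with $12me^{-cu/m^3}\le h\bar L$, where $c$ is the constant of Lemma 3. For a matrix $\Delta$ with $\|\Delta\|=1$,
$$
\langle Q^\top\nabla\mathbf f(QZ),\Delta\rangle=\frac1m\sum_i\varphi_i(q_i),\qquad
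\varphi_i(q)=\nabla f_i(Z^\top q)^\top\Delta^\top q,
$$
where $q_i\in\mathbb S$ is row $i$ of $Q$. Each $\varphi_i$ has Lipschitz constant at most $2m(g_0+L\|Z\|)$ on $\mathbb S$. Moreover, $\frac1m\sum_i\int\varphi_i=\langle\nabla U_f(Z),\Delta\rangle$.

Let $\mathbb E_j$ denote expectation given the history up to the formation of $X_j$. Given the history at round $j-u$, each row of $Q_j$ is a fixed isometry of $\mathbb S$ applied to a $u$-step walk. Lemma 3 therefore gives
$$
\big\|\mathbb E_{j-u}\mathcal D(Q_j,Z_{j-u})\big\|_2\le h\bar LM.\tag{10}
$$

We split $h\sum_{j<t}\mathcal D(Q_j,Z_j)$ into four parts and bound the $L^2$ norm of the maximum over $t$ of each.

1. The terms with $j<u$ contribute at most $2hM\min(u,T)\le2M\sqrt{uh\Theta}$.
2. For $j\ge u$, replacing $Z_j$ by $Z_{j-u}$ costs at most $2L\Theta(uhM+\sqrt{uh}\,\varsigma)$, by Lemma 1(b).
3. The conditional means in (10) contribute at most $\Theta h\bar LM$.
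4. The remaining terms $\mathcal D(Q_j,Z_{j-u})-\mathbb E_{j-u}\mathcal D(Q_j,Z_{j-u})$ have $L^2$ norm at most $2M$. They are martingale differences along each residue class modulo $u$. Doob's inequality in each class and Cauchy–Schwarz over the classes bound their contribution by $4hM\sqrt{uT}=4M\sqrt{uh\Theta}$.

Adding these bounds and using $uh\le C\delta$ proves the theorem. ∎

#### 4) Proof of Corollary 1

Use the Brownian coupling from the proof of Theorem 1. As $h\to0$, the quantities $\bar L$ and $\varsigma$ are fixed, and $M$ is bounded by Lemma 1(c). By Theorem 2 and Gronwall's inequality, $Z_T$ converges in $L^2$ to the value at time $\Theta$ of
$$
dZ=-\nabla\big(U_f+\tfrac\gamma2\operatorname{tr}\Gamma\big)(Z)\,d\theta+\sqrt{2\tau}\,dB .
$$
Because our inner product carries a factor $1/m$, this is the Langevin diffusion for the density proportional to $\exp\big(-\frac m\tau(U_f+\frac\gamma2\operatorname{tr}\Gamma)\big)$. The density is integrable, since $U_f(Z)\ge a\|Z\|^2-a'$. The drift is Lipschitz, so the diffusion does not explode and converges to this density in total variation [23, Theorem 2.1].

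Finally, the Wishart change of variables with $m-1$ degrees of freedom sends Lebesgue measure on $Z$ to a constant multiple of $(\det\Gamma)^{(m-d-2)/2}\,d\mu\,d\Gamma$. ∎

### B. Proofs for the Generalization Analysis

#### 1) Important Lemma

**Lemma 4 (Smoothing).** *Let $m\ge d+4$ and $s^2=\lambda_{\min}(\Gamma(Z))>0$.*

*(a) If $\phi$ is continuously differentiable and $|\phi|\le\nu$, then $\|\nabla U_\phi(Z)\|\le3\sqrt d\,\nu/s$.*

*(b) If $F$ is $\Lambda$-smooth and $v$ is a unit eigenvector of $\Gamma(Z)$ with eigenvalue $s^2$, then $\langle\nabla U_F(Z),(I-J)Zvv^\top\rangle\le\Lambda s^2$.*

*Proof.* Write $(I-J)Z=\sqrt m\,OA$, where $A=\Gamma(Z)^{1/2}$ and $O$ has orthonormal columns in $\mathbf 1^\perp$. Then $x=Z^\top q=\mu+Ay$ with $y=\sqrt m\,O^\top q$. The vector $y$ consists of $d$ coordinates of a uniform point on the sphere of radius $\sqrt{m-1}$ in $\mathbb R^{m-1}$. Its density is proportional to $(m-1-|y|^2)_+^{(m-d-3)/2}$.

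(a) This density vanishes on the boundary of its support and has an integrable gradient. Its logarithmic gradient is $-\zeta y$, where
$$
\zeta=\frac{m-d-3}{m-1-|y|^2}\ge0 .
$$
Integration by parts gives $\mathbb E[\zeta yy^\top]=I$. It follows that $(m-1)\mathbb E\zeta=(m-d-3)+d$, so $\mathbb E\zeta\le1$.

Take $\|\Delta\|=1$. By symmetry, $\mathbb E[\Delta^\top q\mid y]=\mu(\Delta)+\Delta_1y$ with $\Delta_1=\Delta^\top O/\sqrt m$. Both $|\mu(\Delta)|$ and $\|\Delta_1\|_F$ are at most one. Integrating by parts again,
$$
\langle\nabla U_\phi(Z),\Delta\rangle=\mathbb E\Big[\phi(x)\Big(\zeta\,y^\top A^{-1}\big(\mu(\Delta)+\Delta_1y\big)-\operatorname{tr}(A^{-1}\Delta_1)\Big)\Big].
$$
Apply Cauchy–Schwarz with weight $\zeta$, using a singular value decomposition of $A^{-1}\Delta_1$ for the quadratic term. With $\|\cdot\|_*$ the nuclear norm, the right side is at most
$$
\nu\big(|A^{-1}\mu(\Delta)|+2\|A^{-1}\Delta_1\|_*\big)\le3\sqrt d\,\nu/s .
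$$

(b) Put $a=v^\top(x-\mu)$. The inner product equals $\mathbb E[a\,v^\top\nabla F(x)]$. The reflection $x\mapsto x'=x-2av$ preserves the law of $x$ and changes the sign of $a$. The inner product is therefore
$$
\tfrac12\mathbb E\big[a\,v^\top(\nabla F(x)-\nabla F(x'))\big]\le\Lambda\,\mathbb Ea^2=\Lambda s^2 .
$$
∎

#### 2) Proof of Theorem 3

Rescale space and loss so that $\Lambda=r=1$. Then $\varepsilon=8\sqrt d\,\nu=e^{-2\Theta}$. Define the Lipschitz path
$$
Y_\theta=X_0-\int_0^\theta\nabla U_f(Z_{t(\theta')})\,d\theta',\qquad t(\theta)=\lfloor\theta/h\rfloor .
$$
The difference $Z_{t(\theta)}-Y_\theta$ has three parts:

- the error $E_{t(\theta)}$ of Theorem 2;
- the noise martingale, whose maximum has $L^2$ norm at most $2\sigma\sqrt{h\Theta}$;
- an interpolation term, whose maximum has $L^2$ norm at most $h\big(\sum_{t<T}\|\nabla U_f(Z_t)\|_2^2\big)^{1/2}\le M\sqrt{h\Theta}$.

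By Lemma 1(c), $M\le CL\varepsilon^{-3/4}(\|X_0\|+G+\sigma)$. All three parts are thus bounded by $h^{1/4}$ times a polynomial in the stated parameters. Since $h=\Theta/T$, Markov's inequality gives a polynomial $T_0$ with the following property. For $T\ge T_0$, we have $hL\le1$ and, with probability at least $0.99$,
$$
\sup_{\theta\le\Theta}\|Z_{t(\theta)}-Y_\theta\|\le\frac\varepsilon{8L}.\tag{11}
$$
We work on this event.

Let $s_\theta^2=\lambda_{\min}(\Gamma(Y_\theta))$. Apply Lemma 4(a) to $\phi=f-F$, and use (11) with the $L$-smoothness of $U_f$. While $s_\theta>0$, this gives
$$
\dot Y_\theta=-\nabla U_F(Y_\theta)+\mathcal E_\theta,\qquad
\|\mathcal E_\theta\|\le\frac{3\varepsilon}{8s_\theta}+\frac\varepsilon8\le\frac\varepsilon{2\min(s_\theta,1)}.\tag{12}
$$

*The population stays wide.* For almost every $\theta$, we have
$$
\frac{d}{d\theta}s_\theta^2=2\langle\dot Y_\theta,(I-J)Y_\theta vv^\top\rangle,
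$$
where $v$ is a unit eigenvector of $\Gamma(Y_\theta)$ with eigenvalue $s_\theta^2$. The second argument has norm $s_\theta$. By Lemma 4(b) and (12), the function $\psi=\min(s_\theta,1)^2$ satisfies $\dot\psi\ge-2\psi-\varepsilon$ while it is positive. Since $\psi(0)=1$,
$$
\psi(\theta)\ge e^{-2\theta}-\frac\varepsilon2\ge\frac12e^{-2\theta}\qquad(0\le\theta\le\Theta).
$$
So $\psi$ never vanishes on $[0,\Theta]$, and $\|\mathcal E_\theta\|\le\varepsilon e^\theta/\sqrt2$.

*Part (i).* The map $\nabla U_F$ is $1$-Lipschitz, so Gronwall's inequality gives $\|Y_\theta-Y^F_\theta\|\le\varepsilon\theta e^\theta/\sqrt2$. Add (11), and use $e^\Theta=\varepsilon^{-1/2}$ and $L\ge1$.

*Part (ii).* The function $U_F$ is $\alpha$-strongly convex with minimizer $X^\star=\mathbf 1x^{\star\top}$. Therefore
$$
\frac d{d\theta}\|Y_\theta-X^\star\|\le-\alpha\|Y_\theta-X^\star\|+\|\mathcal E_\theta\| .
$$
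We have $D\ge1$, $\alpha\le1$ and $Q_TX^\star=X^\star$. With (11), this gives
$$
\|X_T-X^\star\|=\|Z_T-X^\star\|\le De^{-\alpha\Theta}+\frac{e^{-\Theta}}{\sqrt2}+\frac\varepsilon8\le2D\varepsilon^{\alpha/2}.
$$
Finally, $F(\bar x^T)-F(x^\star)\le\frac12\|X_T-X^\star\|^2$. Undoing the rescaling completes the proof. ∎

#### 3) Proof of Theorem 4

For $|x|\le1$, the misclassification probability is
$$
\frac12-\frac14\int_{-1}^1a\operatorname{sign}(a-x)\,da=\frac{1+x^2}4 .
$$
For $|x|>1$, it equals $\frac12$. With the penalty, $\mathbb E\ell_0(x)=(1+x^2)/4$ on the whole line. Convolution with an even density only adds a constant. Hence the excess risk is $x^2/4$, and $\alpha=\Lambda=\frac12$.

(i) By a union bound, with probability at least $0.99$ no sample has $|a+\frac12|\le\frac1{100N}$. Every sample loss then has zero derivative at $-\frac12$. A minibatch step of size at most $1/L$ is a nondecreasing map that fixes $-\frac12$, so it preserves $(-\infty,-\frac12]$. Convex combinations also preserve this interval, and it contains all initial models. Every model produced therefore has excess risk at least $1/16$.

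(ii) Threshold losses have bounded VC dimension. With probability at least $0.99$, the empirical and population means of $\ell_0$ differ by at most $\nu=C/\sqrt N$ for all $x$ [24, Theorem 8.3.23]. Convolution preserves this bound.

The remaining hypotheses of Theorem 3 hold with $d=1$, $r^2=1/72$, $D\le3/4$ and $G,\sigma=O(N)$. We have $\varepsilon=1152\,\nu<1$ for large $N$. Since $m\le N$, the threshold $T_0$ is polynomial in $N$. Theorem 3(ii) now gives excess risk at most $C/\sqrt N$, with failure probability at most $0.01$.

A union bound over the three events completes the proof. ∎
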